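\documentclass[a4paper,onecolumn,aps,nofootinbib,tightenlines,11pt,notitlepage,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\M}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}

\title{\Large On the Gap between Measured and Sandwiched R\'enyi Relative Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Extending a theorem of Petz, Berta, Fawzi and Tomamichel showed that the measured and the sandwiched R\'enyi relative entropy of order $\alpha\in(0,\infty)\setminus\{\frac12\}$ agree on two full-rank states only if the states commute. We prove a robust version of this theorem. It holds in every finite dimension, its constants depend on $\alpha$ alone, and its exponent is optimal for each $\alpha$. The only support condition is that the relative entropies be finite when $\alpha\geq1$. Let $\delta$ be the trace-norm distance from a pair of states to the nearest commuting pair. Then Umegaki's relative entropy exceeds the measured one by at least $c\,\delta^4$. For $\alpha>1$, the measured and sandwiched values of $\exp((\alpha-1)D_\alpha)$ differ by at least $c_\alpha\delta^{\max\{4,\alpha+2\}}$. For $\alpha<\frac12$, where this difference is a violation of data-processing, the exponent is $\max\{4,(1-\alpha)(3-2\alpha)/(1-2\alpha)\}$. For $\alpha\in(\frac12,1)$ no bound in terms of $\delta$ is possible, and the exponent is $4$ for a modified distance that allows one to discard a subspace on which the second state is negligible.
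\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Measured Relative Entropy and Commuting States}\label{sec:main}

Two commuting states can be measured without any loss of relative entropy. We ask whether a small loss forces two states to be close to commuting ones, however large the system is.

Let $\rho$ and $\sigma$ be states on $\mathbb{C}^d$. A positive operator valued measure (POVM) $M$ yields the distributions $p(x)=\tr[M(x)\rho]$ and $q(x)=\tr[M(x)\sigma]$. The \emph{measured relative entropy} $D^{\M}(\rho\|\sigma)$ is the supremum of $\sum_xp(x)\log\frac{p(x)}{q(x)}$ over all POVMs~\cite{donald86,hiai91}. Similarly, let $Q^{\M}_\alpha(\rho\|\sigma)$ be the supremum (for $\alpha>1$) or the infimum (for $\alpha<1$) of $\sum_xp(x)^\alpha q(x)^{1-\alpha}$. We compare these with Umegaki's relative entropy and the sandwiched trace functional~\cite{lennert13,wilde14},
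\begin{align}
D(\rho\|\sigma):=\tr[\rho(\log\rho-\log\sigma)]\,,\qquad
Q_\alpha(\rho\|\sigma):=\tr\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big]\,.
\end{align}
The R\'enyi relative entropies are $D_\alpha:=\frac1{\alpha-1}\log Q_\alpha$ and $D^{\M}_\alpha:=\frac1{\alpha-1}\log Q^{\M}_\alpha$. For $\alpha\geq1$ we always assume that the support of $\rho$ lies in that of $\sigma$, written $\rho\ll\sigma$, since both relative entropies are infinite otherwise. Our subject is the \emph{gap}
\begin{align}
G_1:=D-D^{\M}\qquad\text{and}\qquad G_\alpha:=\big|Q_\alpha-Q^{\M}_\alpha\big|\quad\text{for $\alpha\neq1$}\,.
\end{align}

Petz~\cite{petz86} proved that projective measurements cannot attain $D$ on non-commuting states of full rank. Berta, Fawzi and Tomamichel~\cite{bft17} showed that rank-$1$ projective measurements are optimal for all the measured quantities above, and extended Petz' theorem to R\'enyi orders. For non-commuting states of full rank they found $D^{\M}_\alpha<D_\alpha$ if $\alpha\in(\frac12,\infty)$ and $D^{\M}_\alpha>D_\alpha$ if $\alpha\in(0,\frac12)$. At $\alpha=\frac12$ the gap vanishes identically. They also asked whether the rank conditions can be weakened.

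Later work went in two directions. The first concerns exact equality. For $\rho\ll\sigma$, the equality condition follows from results of Hiai and Mosonyi~\cite{hiaimosonyi17} when $\alpha=1$, and from Jen\v{c}ov\'a's sufficiency theorems~\cite{jencova17,jencova21} for the other $\alpha>\frac12$. We refer to~\cite{matsumoto14} for measured divergences of singular states and to~\cite{hmt26} for equality cases among other $f$-divergences. The second direction concerns recoverability. The bounds of~\cite{junge18,sbt17} show that if $G_1$ is small, then some measure-and-prepare channel fixes $\sigma$ and almost fixes $\rho$. Related recovery bounds, with state-dependent constants, are given in~\cite{carlen20,gao21}. The outputs of a measure-and-prepare channel need not commute, so these bounds do not by themselves produce a nearby commuting pair.

We measure the distance to such a pair by
\begin{align}
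\delta(\rho,\sigma):=\min\big\{\|\rho-\rho'\|_1+\|\sigma-\sigma'\|_1\;:\;\rho',\sigma'\geq0,\ [\rho',\sigma']=0\big\}\,,
\end{align}
where $\rho'$ and $\sigma'$ act on $\mathbb{C}^d$. The definition applies to all $\rho,\sigma\geq0$. For states, requiring $\rho'$ and $\sigma'$ to be normalized would change it by at most a factor of two. For $\alpha\in(\frac12,1)$ the gap cannot control $\delta$: if $\sigma=|\psi\rangle\langle\psi|$ is pure, then $Q_\alpha=Q^{\M}_\alpha=\langle\psi|\rho|\psi\rangle^\alpha$ for every $\rho$. We therefore set
\begin{align}
\delta_\alpha(\rho,\sigma):=\begin{cases}
\displaystyle\min_P\big\{\delta(P\rho P,P\sigma P)+\|\sigma-P\sigma P\|_1\big\}&\text{for $\alpha\in(\frac12,1)$}\\
\delta(\rho,\sigma)&\text{otherwise}\,,
\end{cases}
\end{align}
where $P$ runs over all projectors. The first expression vanishes exactly when $[\sigma^0\rho\,\sigma^0,\sigma]=0$, with $\sigma^0$ the support projector of $\sigma$. Finally, let
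\begin{align}
p(\alpha):=\begin{cases}
\max\Big\{4,\ \frac{(1-\alpha)(3-2\alpha)}{1-2\alpha}\Big\}&\text{for $\alpha\in(0,\frac12)$}\\
\max\{4,\ \alpha+2\}&\text{for $\alpha\in(\frac12,\infty)$}\,.
\end{cases}
\end{align}

\begin{theorem}\label{th:main}
Let $\alpha\in(0,\infty)\setminus\{\frac12\}$. There is a constant $c_\alpha>0$, depending only on $\alpha$, such that
\begin{align}\label{eq:main}
G_\alpha(\rho\|\sigma)\geq c_\alpha\,\delta_\alpha(\rho,\sigma)^{p(\alpha)}
\end{align}
for all $d\in\mathbb{N}$ and all states $\rho,\sigma$ on $\mathbb{C}^d$, with $\rho\ll\sigma$ if $\alpha\geq1$. For each such $\alpha$, the statement becomes false if $p(\alpha)$ is replaced by a smaller number.
\end{theorem}

In particular, for these $\alpha$ and states of any rank, $G_\alpha=0$ if and only if $\delta_\alpha=0$. For the `if' direction one measures in a common eigenbasis of $\sigma$ and $\rho$, or of $\sigma$ and $\sigma^0\rho\,\sigma^0$ when $\alpha\in(\frac12,1)$, and uses data-processing. The bound also passes to the R\'enyi relative entropies themselves, because
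\begin{align}
\big|D_\alpha-D^{\M}_\alpha\big|\geq\frac{G_\alpha}{1-\alpha}\quad\text{for $\alpha<1$ and $\rho\not\perp\sigma$}\,,\qquad
D_\alpha-D^{\M}_\alpha\geq\frac{G_\alpha}{(\alpha-1)Q_\alpha}\quad\text{for $\alpha>1$}\,.
\end{align}

The proof starts from the optimizer $\omega$ in the variational expression of~\cite{bft17}, which plays the role of a likelihood ratio. Section~\ref{sec:variational} shows that the gap controls a commutator of $\omega$ with $\sigma$. Section~\ref{sec:rounding} turns small commutators into commuting pairs. Sections~\ref{sec:achievability} and~\ref{sec:violation} approximate $\rho$ in terms of $\sigma$ and $\omega$ and deduce~\eqref{eq:main}. Section~\ref{sec:optimal} proves optimality.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Variational Expressions with a Remainder Term}\label{sec:variational}

We write $a\lesssim b$ if $a\leq Cb$ with $C$ depending at most on $\alpha$. Schatten norms are unnormalized, $|Z|:=\sqrt{Z^\dagger Z}$, and $\{H\leq t\}$ and similar symbols denote spectral projectors.

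We use a few standard facts throughout. In an eigenbasis of a Hermitian $H$ with eigenvalues $h_i$,
\begin{align}\label{eq:entries}
\|[\varphi(H),Z]\|_2^2=\sum_{i,j}|\varphi(h_i)-\varphi(h_j)|^2\,|Z_{ij}|^2\,.
\end{align}
Hence we can compare commutators with two functions of $H$ by comparing the increments of the functions. For Hermitian $H,H'$ and a possibly rectangular $Z$ we have the following form of the Araki--Yamagami inequality~\cite{araki81}:
\begin{align}\label{eq:abs}
\big\|[H,|Z|]\big\|_2\leq\sqrt2\,\|H'Z-ZH\|_2\,.
\end{align}
It follows by applying~\eqref{eq:entries} to the commutator of $H\oplus H'$ with the absolute value of $\big(\begin{smallmatrix}0&Z^\dagger\\Z&0\end{smallmatrix}\big)$. Finally, H\"older's inequality gives
\begin{align}\label{eq:square}
\|X^\dagger AX-Y^\dagger AY\|_1\leq(\|X\|_2+\|Y\|_2)\,\|X-Y\|_2\qquad\text{for $\|A\|_\infty\leq1$}\,.
\end{align}
For a state $\tau$ and a projector $P$ it likewise gives
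\begin{align}\label{eq:gentle}
\|\tau-P\tau P\|_1\leq2\sqrt{\tr[\tau(1-P)]}\qquad\text{and}\qquad\|[H,\tau]\|_1\leq2\,\|[H,\sqrt\tau]\|_2\,.
\end{align}

For the rest of this section let $\rho,\sigma>0$ be states. For $\omega>0$ define
\begin{align}
F(\omega):=\begin{cases}
\alpha\tr[\rho\,\omega^{\alpha-1}]+(1-\alpha)\tr[\sigma\omega^\alpha]&\text{for $\alpha\neq1$}\\
\tr[\rho\log\omega]+1-\tr[\sigma\omega]&\text{for $\alpha=1$}\,.
\end{cases}
\end{align}
After a change of variables, Lemmas~1 and~3 and Theorems~2 and~4 of~\cite{bft17} state that $Q^{\M}_\alpha=\min F$ for $\alpha<1$, that $D^{\M}=\max F$ for $\alpha=1$, and that $Q^{\M}_\alpha=\max F$ for $\alpha>1$. \emph{From now on $\omega$ denotes an optimizer}, and we put
\begin{align}
\rho_0:=\omega^{1/2}\sigma\,\omega^{1/2}\qquad\text{and}\qquad g:=\big\|[\omega^{\alpha/2},\sqrt\sigma]\big\|_2\,.
\end{align}
Unless stated otherwise, matrix entries refer to an eigenbasis of $\omega$, with eigenvalues $\omega_i$, and $u_{ij}:=\log(\omega_i/\omega_j)$.

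\begin{lemma}\label{lm:stationary}
We have $\rho_{ij}=\mu(u_{ij})\,(\rho_0)_{ij}$, where $\mu$ is a smooth function depending only on $\alpha$, with $\mu(0)=1$ and
\begin{align}\label{eq:mu}
|\mu(u)|+|\mu'(u)|\lesssim e^{\theta|u|}\,,\qquad\theta:=\min\big\{\tfrac12,\alpha-\tfrac12\big\}\,.
\end{align}
In particular $\rho_0$ is a state with the same diagonal as $\rho$, and for $\lambda>0$,
\begin{align}\label{eq:weights}
\tr\big[\rho\{\omega\leq\lambda\}\big]=\tr\big[\rho_0\{\omega\leq\lambda\}\big]\leq\lambda\,,\qquad\tr\big[\sigma\{\omega\geq\lambda\}\big]\leq\lambda^{-1}\,.
\end{align}
\end{lemma}

\begin{proof}
The derivative of $F$ vanishes at $\omega$. Written with divided differences, this is the stated relation with
\begin{align}
\mu(u)=\frac{\alpha-1}{\alpha}\,\frac{\sinh(\alpha u/2)}{\sinh((\alpha-1)u/2)}\quad\text{for $\alpha\neq1$}\,,\qquad
\mu(u)=\frac{\sinh(u/2)}{u/2}\quad\text{for $\alpha=1$}\,.
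\end{align}
These functions satisfy~\eqref{eq:mu}, and~\eqref{eq:weights} follows from $\rho_{ii}=\omega_i\sigma_{ii}$.
\end{proof}

The argument in~\cite{bft17} rests on the equality cases of the Golden--Thompson and Araki--Lieb--Thirring inequalities. We need a remainder term instead. For $B>0$ let
\begin{align}
T_B(r):=\tr\Big[\big(\sigma^{r/2}B^r\sigma^{r/2}\big)^{1/r}\Big]\quad\text{for $r>0$}\,,\qquad T_B(0):=\tr\big[\exp(\log\sigma+\log B)\big]\,.
\end{align}
By the Araki--Lieb--Thirring inequality~\cite{araki90} and the Lie--Trotter formula, $T_B$ is non-decreasing on $[0,\infty)$.

\begin{lemma}\label{lm:remainder}
For $r\geq0$ with $r\neq1$, and with the convention $1/0=\infty$, we have
\begin{align}
|T_B(r)-T_B(1)|\geq\frac12\min\Big\{\frac12,\Big|1-\frac1r\Big|\Big\}\,\big\|[\sqrt B,\sqrt\sigma]\big\|_2^2\,.
\end{align}
\end{lemma}

\begin{proof}
Expanding the commutator gives $\Delta:=T_B(1)-T_B(\frac12)=\frac12\|[\sqrt B,\sqrt\sigma]\|_2^2$. The function
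\begin{align}
h(r):=r\log T_B(r)=2\log\big\|B^{r/2}\sigma^{r/2}\big\|_{2/r}
\end{align}
is convex on $(0,2]$. This is the three-lines theorem for Schatten norms (see, e.g., \cite[Thm.~3.1]{sbt17}) applied to $z\mapsto B^{z/2}\sigma^{z/2}$, whose singular values depend only on $\mathrm{Re}\,z$. Therefore $rT_B(r)=\sup_{\lambda\in\mathbb{R}}e^\lambda\big(h(r)+(1-\lambda)r\big)$ is convex on $(0,2]$ as well. Its secant through $r=\frac12$ and $r=1$ is $rT_B(1)-(1-r)\Delta$. It lies below this secant on $[\frac12,1]$ and above it on $[1,2]$, so that $|T_B(r)-T_B(1)|\geq|1-\frac1r|\,\Delta$ on $[\frac12,2]$. Monotonicity covers the other values of $r$.
\end{proof}

From here on $r:=|1-\alpha|/\alpha$. The variational expressions of Frank and Lieb~\cite{frank13} and of Petz~\cite{petz88} give, for all $W>0$ and all Hermitian $H$,
\begin{align}
Q_\alpha&\geq\alpha\tr[\rho W]-(\alpha-1)\tr\big[(\sigma^{r/2}W\sigma^{r/2})^{1/r}\big]&&\text{for $\alpha>1$}\,,\label{eq:fl1}\\
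Q_\alpha&\leq\alpha\tr[\rho W]+(1-\alpha)\tr\big[(\sigma^{r/2}W^{-1}\sigma^{r/2})^{1/r}\big]&&\text{for $\alpha\in(\tfrac12,1)$}\,,\label{eq:fl2}\\
D&\geq\tr[\rho H]+1-\tr[\exp(\log\sigma+H)]\,.\label{eq:petz}
\end{align}

\begin{prop}\label{prop:commutator}
For $\alpha\in(0,\infty)\setminus\{\frac12\}$ and states $\rho,\sigma>0$, we have $g^2\lesssim G_\alpha(\rho\|\sigma)$.
\end{prop}

\begin{proof}
Let $W:=\omega^{\alpha-1}$ and $B:=\omega^\alpha$. If $\alpha>\frac12$, then $r<1$. Inserting $W$ in~\eqref{eq:fl1} or~\eqref{eq:fl2}, or $\log\omega$ in~\eqref{eq:petz}, gives $T_B(1)-T_B(r)\lesssim G_\alpha$. The claim follows from Lemma~\ref{lm:remainder}.

Now let $\alpha<\frac12$, so that $s:=1/r\in(0,1)$. Here Lemma~\ref{lm:remainder} has to be used at the optimizer of the sandwiched problem, and the resulting bound must be transferred to $\omega$. Put
\begin{align}
\tilde W:=\sigma^{r/2}\big(\sigma^{r/2}\rho\,\sigma^{r/2}\big)^{\alpha-1}\sigma^{r/2}\,,\qquad\tilde\omega:=\tilde W^{\frac1{\alpha-1}}\,,\qquad\tilde B:=\tilde\omega^\alpha=\tilde W^{-s}\,.
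\end{align}
Then $\tr[\rho\tilde W]=T_{\tilde B}(r)=Q_\alpha$, and hence
\begin{align}\label{eq:twoterms}
Q_\alpha-Q^{\M}_\alpha=(1-\alpha)\big(T_{\tilde B}(r)-T_{\tilde B}(1)\big)+\big(F(\tilde\omega)-F(\omega)\big)\,.
\end{align}
Both terms are non-negative. The first one gives $\|[\tilde W^{-s/2},\sqrt\sigma]\|_2^2\lesssim G_\alpha$ by Lemma~\ref{lm:remainder}.

For the second one, let $R_t:=(W+t)^{-1}$ and $\tilde R_t:=(\tilde W+t)^{-1}$. We have $B=W^{-s}=\frac{\sin\pi s}{\pi}\int_0^\infty t^{-s}R_t\,dt$, likewise for $\tilde B$, and
\begin{align}
\tilde R_t-R_t=-R_t(\tilde W-W)R_t+(\tilde R_t-R_t)(\tilde W+t)(\tilde R_t-R_t)\,.
\end{align}
In $F(\tilde\omega)-F(\omega)$ the terms linear in $\tilde W-W$ cancel, because $\omega$ is stationary. Since $\tilde W+t\geq t$, we obtain
\begin{align}\label{eq:resolvents}
\int_0^\infty t^{1-s}\big\|(\tilde R_t-R_t)\sqrt\sigma\big\|_2^2\,dt\lesssim F(\tilde\omega)-F(\omega)\leq G_\alpha\,.
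\end{align}
Next, for $x,y>0$ the quantities
\begin{align}
\int_0^\infty t^{1-s}\Big(\frac1{x+t}-\frac1{y+t}\Big)^2dt\qquad\text{and}\qquad\big(x^{-s/2}-y^{-s/2}\big)^2
\end{align}
agree up to factors depending only on $s$. Indeed, both are symmetric and homogeneous of degree $-s$. For $x=1$ their ratio is continuous and positive in $y\in(1,\infty)$, with finite positive limits at both ends. Using this comparison twice in~\eqref{eq:entries}, we find
\begin{align}
g^2\lesssim\int_0^\infty t^{1-s}\big\|[R_t,\sqrt\sigma]\big\|_2^2\,dt
\lesssim\big\|[\tilde W^{-s/2},\sqrt\sigma]\big\|_2^2+\int_0^\infty t^{1-s}\big\|(\tilde R_t-R_t)\sqrt\sigma\big\|_2^2\,dt\,.
\end{align}
Both terms on the right are $\lesssim G_\alpha$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{From Small Commutators to Commuting States}\label{sec:rounding}

Lin's theorem~\cite{lin97} says that almost commuting Hermitian contractions are close to commuting ones in operator norm, uniformly in the dimension. Kachkovskiy and Safarov~\cite{ks16} obtained the optimal exponent $\frac12$. Versions for the normalized Hilbert--Schmidt norm are due to Glebsky~\cite{glebsky10}, Filonov and Kachkovskiy~\cite{fk10} and, with exponent $\frac13$, Bansil and Kachkovskiy~\cite{bk26}. As a tool we need the following variant, with the error measured in trace norm. A self-contained proof is given in Appendix~\ref{app:lin}.

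\begin{lemma}\label{lm:lin}
Let $A$ and $B$ be Hermitian $n\times n$ matrices. There are commuting Hermitian $A'$ and $B'$, whose spectra lie in the convex hulls of the spectra of $A$ and $B$ respectively, such that
\begin{align}
\|A-A'\|_1+\|B-B'\|_1\lesssim n^{3/4}\,\|[A,B]\|_2^{1/2}\,.
\end{align}
\end{lemma}

To apply this to states, whose eigenvalues may be spread over many scales, we first cut the spectrum at randomly shifted thresholds. Averaging over spectral thresholds is a device that goes back to Connes~\cite{connes76}.

\begin{prop}\label{prop:rounding}
Let $S$, $A$ and $\zeta$ be $d\times d$ matrices with $0\leq A\leq1$, $\zeta\geq0$, $A\zeta=0$ and $\|S\|_2^2+\tr[\zeta]\leq3$. Then
\begin{align}
\delta\big(S^\dagger(1-A)S+\zeta,\ S^\dagger AS\big)\lesssim\|[A,S]\|_2^{1/2}\,.
\end{align}
\end{prop}

\begin{proof}
Let $\kappa:=\|[A,S]\|_2\lesssim1$ and $\tau:=S^\dagger S+\zeta$. The pair in question is $(\tau-S^\dagger AS,\,S^\dagger AS)$, and
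\begin{align}
\|S^\dagger AS-A\tau\|_1=\|[S^\dagger,A]S\|_1\lesssim\kappa\lesssim\sqrt\kappa\,.
\end{align}
It therefore suffices to find commuting $\tau'\geq0$ and $0\leq A'\leq1$ with
\begin{align}\label{eq:goal}
\|\tau-\tau'\|_1+\|A\tau-A'\tau'\|_1\lesssim\sqrt\kappa\,,
\end{align}
since then $((1-A')\tau',A'\tau')$ is the desired pair. Applying~\eqref{eq:abs} with $Z=\big(\begin{smallmatrix}S\\\sqrt\zeta\end{smallmatrix}\big)$, $H=A$ and $H'=A\oplus0$ gives $\|[A,\sqrt\tau]\|_2\leq\sqrt2\,\kappa$.

Choose $\xi\in[0,1)$ uniformly and put $\lambda_k:=e^{k+\xi}$ for $k\in\mathbb{Z}$. Decompose the space into the kernel of $\tau$ and the blocks $\{\lambda_k\leq\tau<e\lambda_k\}$, and let $\bar A$ be the block-diagonal part of $A$. Two eigenvalues $\tau_i\geq0$ and $\tau_j>0$ fall into different blocks with probability
\begin{align}
\min\big\{1,|\log(\tau_i/\tau_j)|\big\}\leq4\,\big|\sqrt{\tau_i/\tau_j}-1\big|\,.
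\end{align}
In an eigenbasis of $\tau$, the Cauchy--Schwarz inequality thus yields
\begin{align}
\mathbb{E}\,\|(A-\bar A)\sqrt\tau\|_2^2\leq4\sum_{i,j}|A_{ij}|^2\sqrt{\tau_j}\,\big|\sqrt{\tau_i}-\sqrt{\tau_j}\big|\leq4\,\|A\sqrt\tau\|_2\,\|[A,\sqrt\tau]\|_2\lesssim\kappa\,.
\end{align}
Hence we can fix $\xi$ such that $\|(A-\bar A)\tau\|_1\lesssim\sqrt\kappa$.

On the $k$-th block, of dimension $n_k$, write $\bar A=A_k$ and $\tau=\lambda_kB_k$, so that $0\leq A_k\leq1$ and $1\leq B_k\leq e$. Let $\kappa_k$ be the Hilbert--Schmidt norm of the $k$-th diagonal block of $[A,\sqrt\tau]$. Then
\begin{align}
\|[A_k,B_k]\|_2\leq2\sqrt e\,\lambda_k^{-1/2}\kappa_k\,,\qquad\sum_k\kappa_k^2\leq2\kappa^2\,,\qquad\sum_k\lambda_kn_k\leq\tr[\tau]\leq3\,.
\end{align}
Take $A_k',B_k'$ from Lemma~\ref{lm:lin} and set $A':=\bigoplus_kA'_k$ and $\tau':=\bigoplus_k\lambda_kB'_k$, extended by zero on the kernel of $\tau$. By H\"older's inequality,
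\begin{align}
\|\tau-\tau'\|_1+\|\bar A\tau-A'\tau'\|_1&\lesssim\sum_k\lambda_k\big(\|A_k-A'_k\|_1+\|B_k-B'_k\|_1\big)\\
&\lesssim\sum_k(\lambda_kn_k)^{3/4}\kappa_k^{1/2}\leq\Big(\sum_k\lambda_kn_k\Big)^{3/4}\Big(\sum_k\kappa_k^2\Big)^{1/4}\lesssim\sqrt\kappa\,.
\end{align}
This proves~\eqref{eq:goal}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Approximate Achievability of Relative Entropy}\label{sec:achievability}

It is enough to prove~\eqref{eq:main} for $\rho,\sigma>0$. Indeed, $\delta_\alpha$ is continuous, and the measured quantities are optima over the compact set of orthonormal bases. For $\alpha<1$ this makes $G_\alpha$ continuous on all pairs of states. For $\alpha\geq1$ we first restrict to the support of $\sigma$, which preserves $G_\alpha$ and cannot decrease $\delta$, and then use continuity in $\rho$.

In this section and the next we therefore assume that
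\begin{align}\label{eq:setup}
\rho,\sigma>0\qquad\text{and}\qquad G_\alpha\leq\eps^{p(\alpha)}\,,\qquad\text{where $\eps=e^{-N}$ for an integer $N\geq2$}\,,
\end{align}
and we show that $\delta_\alpha\lesssim\eps$. This implies~\eqref{eq:main}. If no $N$ is admissible we use $\delta_\alpha\leq2$, and otherwise we take $N$ as large as possible, letting $N\to\infty$ if $G_\alpha=0$. Proposition~\ref{prop:commutator} gives
\begin{align}\label{eq:g}
g\lesssim\eps^{p(\alpha)/2}\leq\eps^2\,.
\end{align}
We write $X\approx Y$ for $\|X-Y\|_1\lesssim\eps$.

\subsection{Block Estimates}

We compare $\rho$ with $\rho_0$ on the blocks given by $E_k:=\{e^k\leq\omega<e^{k+1}\}$ for $k\in\mathbb{Z}$. For a function $\varphi$ that is continuously differentiable on $I=[k-l-1,k-l+1]$, we have
\begin{align}\label{eq:schur}
\Big\|\big(\varphi(u_{ij})\,(E_kZE_l)_{ij}\big)_{i,j}\Big\|_1\lesssim\sup_I\big(|\varphi|+|\varphi'|\big)\,\|E_kZE_l\|_1\,.
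\end{align}
To see this, extend $\varphi$ from $I$ by reflection to a Lipschitz function of period $4$. By Cauchy--Schwarz and Parseval, the $\ell^1$-norm of its Fourier coefficients is $\lesssim\sup_I(|\varphi|+|\varphi'|)$. Each Fourier mode $e^{\ii tu_{ij}}$ acts as conjugation by the unitary $\omega^{\ii t}$.

Moreover, the Leibniz rule for $\sigma=\sqrt\sigma\sqrt\sigma$ and~\eqref{eq:weights} give, for $k\geq l$,
\begin{align}\label{eq:leibniz}
\big\|E_k[\omega^{\alpha/2},\sigma]E_l\big\|_1\leq g\,\big(\|\sqrt\sigma E_k\|_2+\|\sqrt\sigma E_l\|_2\big)\leq2g\min\{1,e^{-l/2}\}\,.
\end{align}

\begin{lemma}\label{lm:blocks}
Let $\nu:=1-\frac\alpha2$ for $\alpha\geq1$ and $\nu:=\frac12\max\{\alpha,1-\alpha\}$ for $\alpha<1$. For $k\geq l$, we have
\begin{align}
\|E_k(\rho-\rho_0)E_l\|_1\lesssim\min\{e^k,\ e^{\nu k}g\}\,.
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:weights} we have $\|E_k\rho E_l\|_1\leq(\tr[\rho E_k]\tr[\rho E_l])^{1/2}\leq e^{k+1}$, and likewise for $\rho_0$. This is the first bound. For the second, Lemma~\ref{lm:stationary} gives
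\begin{align}
(\rho-\rho_0)_{ij}=(\omega_i\omega_j)^{\frac12-\frac\alpha4}\,\psi(u_{ij})\,[\omega^{\alpha/2},\sigma]_{ij}\,,\qquad\psi(u):=\frac{\mu(u)-1}{2\sinh(\alpha u/4)}\,.
\end{align}
The function $\psi$ is smooth, and $|\psi(u)|+|\psi'(u)|\lesssim e^{(\theta_+-\alpha/4)|u|}$ with $\theta_+:=\max\{\theta,0\}\in[0,\frac12]$. By~\eqref{eq:schur} and~\eqref{eq:leibniz},
\begin{align}
\|E_k(\rho-\rho_0)E_l\|_1&\lesssim e^{(k+l)(\frac12-\frac\alpha4)+(k-l)(\theta_+-\frac\alpha4)}\,g\min\{1,e^{-l/2}\}\\
&=e^{k(\frac12+\theta_+-\frac\alpha2)}\,g\cdot e^{l(\frac12-\theta_+)}\min\{1,e^{-l/2}\}\,.
\end{align}
The factor depending on $l$ is at most one, and $\frac12+\theta_+-\frac\alpha2=\nu$.
\end{proof}

By~\eqref{eq:weights} and~\eqref{eq:gentle}, compressing $\rho$ or $\rho_0$ to $\{\omega\geq\eps^2\}$ changes it by at most $2\eps$ in trace norm. When summing the bound of Lemma~\ref{lm:blocks} we may therefore restrict to $k\geq l\geq-2N$.

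\subsection{Umegaki's Relative Entropy and Orders Above One}

\begin{lemma}\label{lm:reconstruct}
Let $\alpha\geq1$ and assume~\eqref{eq:setup}. With $v:=\max\{\omega,\eps\}$, we have $\rho\approx\sqrt\sigma\,v\sqrt\sigma$.
\end{lemma}

For $\alpha>2$ we can sum the block estimates. For $\alpha\leq2$ they do not decay in $k$, and we use the multivariate trace inequalities of Sutter, Berta and Tomamichel~\cite[Thm.~3.2 and Cor.~3.3]{sbt17} instead, in the manner of their proof of recoverability. For $B,K>0$ and $r\in(0,1)$, these give
\begin{align}\label{eq:sbt}
\tr\Big[\big(\sigma^{\frac r2}B^{\frac r2}K^rB^{\frac r2}\sigma^{\frac r2}\big)^{\frac1r}\Big]\leq\int_{-\infty}^\infty\beta_r(t)\,\tr\Big[KB^{\frac{1+\ii t}2}\sigma B^{\frac{1-\ii t}2}\Big]\,dt
\end{align}
with the probability density $\beta_r(t)=\frac{\sin\pi r}{2r(\cosh\pi t+\cos\pi r)}$. For $r=0$ the same holds with $\beta_0:=\lim_{r\to0}\beta_r$ and with $\tr[\exp(\log\sigma+\log B+\log K)]$ on the left.

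\begin{proof}
First let $\alpha\in[1,2]$, so that $G_\alpha\leq\eps^4$. With $z_t:=\frac12(1+\ii\alpha t)$, define
\begin{align}
\rho_1:=\int\beta_r(t)\,\omega^{z_t}\sigma\,\omega^{\bar z_t}\,dt\,,\qquad
\hat\rho:=\omega^{\frac{\alpha-1}2}\rho\,\omega^{\frac{\alpha-1}2}\,,\qquad
\hat\rho_1:=\omega^{\frac{\alpha-1}2}\rho_1\,\omega^{\frac{\alpha-1}2}\,.
\end{align}
The state $\rho_1$ has the same diagonal as $\rho$. For $\alpha>1$ we have $\tr[\hat\rho]=\tr[\hat\rho_1]=Q^{\M}_\alpha$. We insert $W=\omega^{\frac{\alpha-1}2}K^r\omega^{\frac{\alpha-1}2}$ in~\eqref{eq:fl1} and use~\eqref{eq:sbt} with $B=\omega^\alpha$ to get
\begin{align}
Q_\alpha\geq\alpha\tr[\hat\rho K^r]-(\alpha-1)\tr[\hat\rho_1K]\,.
\end{align}
For $\alpha=1$, inserting $H=\log\omega+\log K$ in~\eqref{eq:petz} similarly gives $D\geq D^{\M}+\tr[\rho\log K]+1-\tr[\rho_1K]$. Since $K^r\geq1+r\log K$ and $\log K\geq1-K^{-1}$, in both cases
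\begin{align}
\tr[\hat\rho]+\tr[\hat\rho_1]-\tr[\hat\rho K^{-1}]-\tr[\hat\rho_1K]\lesssim G_\alpha\qquad\text{for all $K>0$}\,.
\end{align}
By the theorems of Alberti~\cite{alberti83} and Uhlmann~\cite{uhlmann76}, the supremum of the left-hand side over $K$ is
\begin{align}
\tr[\hat\rho]+\tr[\hat\rho_1]-2\big\|\sqrt{\hat\rho}\sqrt{\hat\rho_1}\big\|_1=\min_{U\text{ unitary}}\big\|\omega^{\frac{\alpha-1}2}\big(\sqrt\rho-\sqrt{\rho_1}\,U\big)\big\|_2^2\,.
\end{align}
For an optimal $U$, the matrix $Z:=\sqrt\rho-\sqrt{\rho_1}U$ thus satisfies $\|\{\omega\geq\eps^2\}Z\|_2^2\lesssim\eps^{4-2(\alpha-1)}\leq\eps^2$. Also $\|\{\omega<\eps^2\}Z\|_2\leq2\eps$ by~\eqref{eq:weights}. Hence $\rho\approx\rho_1$ by~\eqref{eq:square}.

For $x,y>0$ we have $|x^{\bar z_t}-y^{\bar z_t}|\leq2|z_t|\,|x^{1/2}-y^{1/2}|\leq2|z_t|\,|x^{\alpha/2}-y^{\alpha/2}|^{1/\alpha}$. The numbers $|(\sqrt\sigma)_{ij}|^2$ sum to one, so~\eqref{eq:entries} and Jensen's inequality give
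\begin{align}
\big\|[\omega^{\bar z_t},\sqrt\sigma]\big\|_2\leq2|z_t|\,g^{1/\alpha}\lesssim|z_t|\,\eps\,.
\end{align}
Now $\omega^{z_t}\sigma\omega^{\bar z_t}=|\sqrt\sigma\,\omega^{\bar z_t}|^2$ and $\sqrt\sigma\,\omega\sqrt\sigma=|\omega^{\bar z_t}\sqrt\sigma|^2$. As $\beta_r$ has a finite first moment, \eqref{eq:square} yields $\rho_1\approx\sqrt\sigma\,\omega\sqrt\sigma$. The claim follows because $0\leq v-\omega\leq\eps$.

Next let $\alpha>2$, so that $g\lesssim\eps^{1+\alpha/2}$. By Lemma~\ref{lm:blocks},
\begin{align}
\|\rho-\rho_0\|_1\lesssim\eps+\sum_{k\geq-2N}(k+2N+1)\min\big\{e^k,\ e^{(1-\frac\alpha2)k}\eps^{1+\frac\alpha2}\big\}\lesssim\eps+N\eps^{1+\frac2\alpha}\lesssim\eps\,.
\end{align}
Here we used that the minimum peaks at $e^k=\eps^{1+2/\alpha}$ and decays geometrically on both sides. Comparing derivatives on $[\eps,\infty)$ in~\eqref{eq:entries} gives
\begin{align}\label{eq:vcomm}
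\big\|[v^{1/2},\sqrt\sigma]\big\|_2\lesssim\eps^{\frac{1-\alpha}2}g\lesssim\eps^{3/2}\,.
\end{align}
The matrix $w:=v^{1/2}-\omega^{1/2}$ satisfies $\|w\|_\infty\leq\sqrt\eps$ and $\|wv^{1/2}\|_\infty\leq\eps$. Thus $w\sigma w\approx0$ and, by~\eqref{eq:vcomm} and~\eqref{eq:gentle},
\begin{align}
w\sigma v^{1/2}=wv^{1/2}\sigma+w[\sigma,v^{1/2}]\approx0\,.
\end{align}
Therefore $\rho_0=(v^{1/2}-w)\sigma(v^{1/2}-w)\approx v^{1/2}\sigma v^{1/2}\approx\sqrt\sigma\,v\sqrt\sigma$. The last step uses~\eqref{eq:vcomm}, \eqref{eq:square} and $\tr[\sigma v]\leq2$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:main} for $\alpha\geq1$]
Let $A:=(1+v)^{-1}$ and $S:=(1+v)^{1/2}\sqrt\sigma$. Then $\|S\|_2^2\leq3$, and
\begin{align}
S^\dagger AS=\sigma\,,\qquad S^\dagger(1-A)S=\sqrt\sigma\,v\sqrt\sigma\approx\rho\,.
\end{align}
We have $[A,S]=(1+v)^{1/2}[A,\sqrt\sigma]$, and $a\,|a^{-2}-b^{-2}|\leq2|a-b|$ for $a,b\geq1$. Comparing entries, and then derivatives, we find
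\begin{align}
\|[A,S]\|_2\leq2\,\big\|[(1+v)^{1/2},\sqrt\sigma]\big\|_2\lesssim g\,\sup_{x\geq\eps}\frac{x^{1-\alpha/2}}{(1+x)^{1/2}}\,.
\end{align}
The supremum is at most $1$ for $\alpha\in[1,2]$ and at most $\eps^{1-\alpha/2}$ for $\alpha>2$. In both cases~\eqref{eq:g} gives $\|[A,S]\|_2\lesssim\eps^2$. Proposition~\ref{prop:rounding} with $\zeta=0$ now shows that $\delta(\rho,\sigma)\lesssim\eps$.
\end{proof}

\subsection{Orders between One Half and One}

Below order one we first treat the region in which the likelihood ratio is not too large. The following lemma covers all $\alpha<1$ other than $\frac12$.

\begin{lemma}\label{lm:low}
Let $\alpha\in(0,1)\setminus\{\frac12\}$, assume~\eqref{eq:setup}, and put $\Pi:=\{\omega<e^{2N}\}$. Then $\Pi\rho\Pi\approx\Pi\rho_0\Pi$. Moreover, let $\chi$ be a function of $\omega$ with $0\leq\chi\leq\Pi$, and let $\zeta\geq0$ be supported in $\{\omega\geq e^N\}$ with $\tr[\zeta]\leq1$. Then
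\begin{align}
\delta(\chi\rho\chi+\zeta,\ \chi\sigma\chi)\lesssim\eps\,.
\end{align}
\end{lemma}

\begin{proof}
Here $0<\nu<\frac12$. Summing Lemma~\ref{lm:blocks} over $-2N\leq l\leq k<2N$ gives
\begin{align}
\|\Pi(\rho-\rho_0)\Pi\|_1\lesssim\eps+Ne^{2\nu N}g\lesssim\eps+N\eps^{2-2\nu}\lesssim\eps\,.
\end{align}

Let $R:=|\sqrt\sigma\chi|$, so that $R^2=\chi\sigma\chi$ and $R=\Pi R\Pi$. By~\eqref{eq:abs} we have $\|[\omega^{\alpha/2},R]\|_2\leq\sqrt2\,g$. Comparing derivatives on $(0,\eps^{-2}]$ then gives
\begin{align}\label{eq:Rcomm}
\big\|[\omega^{1/2},R]\big\|_2\lesssim\eps^{\alpha-1}g\lesssim\eps\,.
\end{align}
By~\eqref{eq:square} it follows that $R\omega R\approx\omega^{1/2}R^2\omega^{1/2}=\chi\rho_0\chi\approx\chi\rho\chi$. Now define
\begin{align}
A:=\max\big\{(1+\omega)^{-1}-\eps,\,0\big\}\,,\qquad S_0:=(1+\omega)^{1/2}R\,,\qquad S_{ij}:=\big(1+\min\{\omega_i,\omega_j\}\big)^{1/2}R_{ij}\,.
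\end{align}
Then $A\zeta=0$ and $\|S\|_2^2\leq\|S_0\|_2^2\leq2$. Comparing entries gives $\|S-S_0\|_2\leq\|[\omega^{1/2},R]\|_2\lesssim\eps$. Since $\|A-(1+\omega)^{-1}\|_\infty\leq\eps$, we conclude that
\begin{align}
S^\dagger AS\approx R^2=\chi\sigma\chi\qquad\text{and}\qquad S^\dagger(1-A)S\approx R\omega R\approx\chi\rho\chi\,.
\end{align}
Finally, for $x\geq y>0$,
\begin{align}
(1+y)^{1/2}\Big(\frac1{1+y}-\frac1{1+x}\Big)\leq\frac{x-y}{1+x}\leq\int_y^x\frac{dt}{1+t}\leq\int_y^xt^{\frac\alpha2-1}\,dt=\frac2\alpha\big(x^{\alpha/2}-y^{\alpha/2}\big)\,.
\end{align}
As $A$ is a $1$-Lipschitz function of $(1+\omega)^{-1}$, this shows that $\|[A,S]\|_2\lesssim\|[\omega^{\alpha/2},R]\|_2\lesssim\eps^2$. Proposition~\ref{prop:rounding} completes the proof.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:main} for $\alpha\in(\frac12,1)$]
Lemma~\ref{lm:low} with $\chi=\Pi$ and $\zeta=0$ gives $\delta(\Pi\rho\Pi,\Pi\sigma\Pi)\lesssim\eps$. By~\eqref{eq:weights} and~\eqref{eq:gentle} we have $\|\sigma-\Pi\sigma\Pi\|_1\leq2\eps$. Hence $\delta_\alpha(\rho,\sigma)\lesssim\eps$.
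\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Size of the Data-Processing Violation for $\alpha<\frac12$}\label{sec:violation}

For $\alpha<\frac12$ the exponent $\theta$ in Lemma~\ref{lm:stationary} is negative. The entries of $\rho$ between very different likelihood ratios are then damped, and no part of the space has to be discarded.

\begin{proof}[Proof of~\eqref{eq:main} for $\alpha<\frac12$]
Let $\vartheta$ be the continuous function that equals $0$ on $(-\infty,N]$, equals $\frac\pi2$ on $[N+1,\infty)$, and is affine in between. Put $\chi:=\cos\vartheta(\log\omega)$ and $\chi':=\sin\vartheta(\log\omega)$, and define
\begin{align}
\mathcal{L}(Z):=Z-\chi Z\chi-\chi'Z\chi'=\chi[\chi,Z]+\chi'[\chi',Z]\,.
\end{align}
Clearly $\|\mathcal{L}(Z)\|_1\leq3\|Z\|_1$. Lemma~\ref{lm:low} applies to $\chi$ and $\zeta:=\chi'\rho\chi'$. It therefore suffices to show that $\sigma\approx\chi\sigma\chi$ and $\mathcal{L}(\rho)\approx0$.

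Both $\chi$ and $\chi'$ are functions of $\omega^{\alpha/2}$ with Lipschitz constant $\lesssim1$. Hence $\|\mathcal{L}(\sigma)\|_1\lesssim g\lesssim\eps^2$ by~\eqref{eq:entries} and~\eqref{eq:gentle}. Also $\tr[\chi'\sigma\chi']\leq\eps$ by~\eqref{eq:weights}. This gives $\sigma\approx\chi\sigma\chi$.

For $\rho$, let $\Pi':=\{\omega<e^{N+2}\}\leq\Pi$. By Lemma~\ref{lm:low},
\begin{align}
\mathcal{L}(\Pi'\rho\Pi')\approx\mathcal{L}(\Pi'\rho_0\Pi')=\Pi'\omega^{1/2}\mathcal{L}(\sigma)\,\omega^{1/2}\Pi'\approx0\,,
\end{align}
where the last step uses $e^N\eps^2=\eps$. The map $\mathcal{L}$ annihilates the blocks $E_k\rho E_l$ with $k,l\geq N+1$. Up to adjoints, the remaining blocks are those with $k\geq N+2$ and $l\leq N$. On such a block $u_{ij}\geq1$, and
\begin{align}
(\rho_0)_{ij}=\frac{(\omega_i\omega_j)^{\frac12-\frac\alpha4}}{2\sinh(\alpha u_{ij}/4)}\,[\omega^{\alpha/2},\sigma]_{ij}\,.
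\end{align}
Thus~\eqref{eq:schur}, \eqref{eq:leibniz} and~\eqref{eq:g} give
\begin{align}
\|E_k\rho_0E_l\|_1\lesssim e^{\frac{1-\alpha}2k}g\lesssim e^{\frac{1-\alpha}2(k-k_*)}\,,\qquad k_*:=\frac{p(\alpha)}{1-\alpha}\,N\,.
\end{align}
Trivially, also $\|E_k\rho_0E_l\|_1\leq1$. With $\gamma:=\frac12-\alpha>0$, Lemma~\ref{lm:stationary} and~\eqref{eq:schur} show that $\|E_k\rho E_l\|_1\lesssim e^{-\gamma(k-l)}\|E_k\rho_0E_l\|_1$. Since $\frac{1-\alpha}2>\gamma$, summing geometric series yields
\begin{align}
\sum_{k\geq N+2}\ \sum_{l\leq N}\|E_k\rho E_l\|_1\lesssim e^{\gamma N}\sum_{k\in\mathbb{Z}}e^{-\gamma k}\min\big\{1,e^{\frac{1-\alpha}2(k-k_*)}\big\}\lesssim e^{-\gamma(k_*-N)}\,.
\end{align}
By the definition of $p(\alpha)$ we have $k_*-N\geq\big(\frac{3-2\alpha}{1-2\alpha}-1\big)N=N/\gamma$. The sum is therefore $\lesssim\eps$, and $\mathcal{L}(\rho)\approx0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

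\section{Optimality of the Exponents}\label{sec:optimal}

We bound $\delta$ from below using group commutators. Duhamel's formula gives $\|e^{\ii H}-e^{\ii H'}\|_1\leq\|H-H'\|_1$ for Hermitian matrices. Hence, for Hermitian $H,K$ and \emph{commuting} Hermitian $H',K'$,
\begin{align}\label{eq:loop}
\big\|e^{\ii H}e^{\ii K}e^{-\ii H}e^{-\ii K}-1\big\|_1\leq2\|H-H'\|_1+2\|K-K'\|_1\,.
\end{align}
The exponent $4$ is forced by large spins, a familiar source of almost commuting matrices (see, e.g., \cite{hastings10}).

\begin{prop}\label{prop:spin}
Let $J=(J_x,J_y,J_z)$ be the spin-$j$ matrices and put $X:=J_x/j$, $Y:=J_y/j$ and $z:=\tr[e^X]$. For $\alpha\in(0,\infty)\setminus\{\frac12\}$ and all large $j$, the states $\rho=e^X/z$ and $\sigma=e^Y/z$ satisfy $G_\alpha\lesssim j^{-2}$ and $\delta_\alpha\gtrsim j^{-1/2}$.
\end{prop}

\begin{proof}
The spectra of $X$ and $Y$ lie in $[-1,1]$, so $z$ is comparable to the dimension $2j+1$. Fix $a,b\in\mathbb{R}^3$ and $q>0$. We apply the symmetric Baker--Campbell--Hausdorff formula in $\mathrm{SL}(2,\mathbb{C})$ and then pass to the spin-$j$ representation. This gives
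\begin{align}
e^{a\cdot J/2j}\,e^{b\cdot J/j}\,e^{a\cdot J/2j}=e^{c\cdot J/j}\qquad\text{with}\qquad c=a+b+O(j^{-2})\,.
\end{align}
Here $c$ is real because the product is positive. Since $\tr[e^{qc\cdot J/j}]=\sum_{m=-j}^je^{q|c|m/j}$, we obtain
\begin{align}\label{eq:bch}
z^{-1}\tr\Big[\big(e^{a\cdot J/2j}e^{b\cdot J/j}e^{a\cdot J/2j}\big)^q\Big]=z^{-1}\tr\big[e^{q(a+b)\cdot J/j}\big]+O(j^{-2})\,.
\end{align}
Consider the trial operator $\omega':=e^{X-Y}$. By~\eqref{eq:bch}, each of $Q_\alpha$, $\tr[\rho\,\omega'^{\,\alpha-1}]$ and $\tr[\sigma\omega'^{\,\alpha}]$ equals
\begin{align}\label{eq:common}
z^{-1}\tr\big[e^{\alpha X+(1-\alpha)Y}\big]+O(j^{-2})\,.
\end{align}
For $\alpha>\frac12$ with $\alpha\neq1$, the value $Q^{\M}_\alpha$ lies between $Q_\alpha$ and $F(\omega')$, so it is also of the form~\eqref{eq:common}. The same then holds for $\alpha<\frac12$, since $Q^{\M}_\alpha(\rho\|\sigma)=Q^{\M}_{1-\alpha}(\sigma\|\rho)$. For $\alpha=1$ we have $D\geq D^{\M}\geq F(\omega')=D+1-\tr[\sigma\omega']$, and $\tr[\sigma\omega']=1+O(j^{-2})$. Hence $G_\alpha\lesssim j^{-2}$ in all cases.

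Let $(\rho',\sigma')$ be a commuting pair attaining $\delta(\rho,\sigma)$. Fix a smooth, compactly supported real function $\varphi$ that equals $\log$ on $[1/e,e]$. By Fourier inversion and Duhamel's formula, $\varphi$ is Lipschitz in trace norm, uniformly in the dimension. The commuting matrices $X':=\varphi(z\rho')$ and $Y':=\varphi(z\sigma')$ therefore satisfy
\begin{align}
\|X-X'\|_1+\|Y-Y'\|_1\lesssim j\,\delta(\rho,\sigma)\,.
\end{align}
Now apply~\eqref{eq:loop} with $H=\sqrt j\,X$ and $K=\sqrt j\,Y$. In $\mathrm{SU}(2)$, the group commutator of two rotations by $j^{-1/2}$ about orthogonal axes is a rotation by an angle $\phi=j^{-1}+O(j^{-3/2})$. The left-hand side of~\eqref{eq:loop} is thus $\sum_{m=-j}^j|e^{\ii m\phi}-1|\gtrsim j$. This gives $\delta(\rho,\sigma)\gtrsim j^{-1/2}$.

It remains to compare $\delta_\alpha$ with $\delta$ for $\alpha\in(\frac12,1)$. For every projector $P$,
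\begin{align}
\|\rho-P\rho P\|_1\leq\frac{2e}{z}\tr[1-P]\leq2e^2\tr[\sigma(1-P)]\leq2e^2\,\|\sigma-P\sigma P\|_1\,.
\end{align}
By the triangle inequality, $\delta\lesssim\delta_\alpha$ for these states.
\end{proof}

The other two exponents are already forced by qutrits. Let $\mathsf{X}$ and $\mathsf{Z}$ denote the Pauli matrices.

\begin{prop}\label{prop:qutrit}
Let $\eps\in(0,\frac12]$. Each of the two pairs of states
\begin{align}
\rho&=\tfrac\eps2\big(1+\tfrac12\mathsf{X}\big)\oplus(1-\eps)\,,&\sigma&=\tfrac14(1+\eps\mathsf{Z})\oplus\tfrac12\,,\label{eq:ex1}\\
\rho&=\tfrac14(1+\eps\mathsf{X})\oplus\tfrac12\,,&\sigma&=\eps|0\rangle\langle0|\oplus(1-\eps)\label{eq:ex2}
\end{align}
satisfies $\delta\gtrsim\eps$. For $\alpha>2$ the pair~\eqref{eq:ex1} has $G_\alpha\lesssim\eps^{\alpha+2}$. For $\alpha<\frac12$ the pair~\eqref{eq:ex2} has $G_\alpha\lesssim\eps^{(1-\alpha)(3-2\alpha)/(1-2\alpha)}$.
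\end{prop}

\begin{proof}
For $H=\rho/\eps$ and $K=\sigma/\eps$, the group commutator in~\eqref{eq:loop} differs from the identity and does not depend on $\eps$. Hence $\delta\gtrsim\eps$.

Extended to unnormalized arguments, $Q_\alpha$ and $Q^{\M}_\alpha$ are homogeneous of degree $\alpha$ in $\rho$ and of degree $1-\alpha$ in $\sigma$. Both are additive under direct sums. For $Q^{\M}_\alpha$ this holds because any measurement can be refined by first reading out the block. So only the qubit block contributes to the gap.

For~\eqref{eq:ex1}, the function $q(\eps):=Q_\alpha(1+\frac12\mathsf{X}\,\|\,1+\eps\mathsf{Z})$ is smooth. Conjugation by $\mathsf{X}$ shows that it is even. Measuring $\mathsf{X}$ attains the value $q(0)$. Therefore $G_\alpha\lesssim\eps^\alpha(q(\eps)-q(0))\lesssim\eps^{\alpha+2}$.

For~\eqref{eq:ex2}, we have $Q_\alpha(1+\eps\mathsf{X}\,\|\,|0\rangle\langle0|)=1$. Order an orthonormal basis $(\phi,\phi^\perp)$ so that $t:=|\langle0|\phi^\perp\rangle|\leq2^{-1/2}$. Then $x:=\langle\phi|\mathsf{X}|\phi\rangle$ satisfies $|x|\leq2t$. Measuring in this basis gives the value
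\begin{align}
(1+\eps x)^\alpha(1-t^2)^{1-\alpha}+(1-\eps x)^\alpha t^{2-2\alpha}&\geq1-t^2+t^{2-2\alpha}-4\eps t\\
&\geq1+(1-2^{-\alpha})\,t^{2-2\alpha}-4\eps t\,.
\end{align}
Minimizing over $t$ bounds this below by $1-C\eps^{(2-2\alpha)/(1-2\alpha)}$, with $C$ depending only on $\alpha$, while $t=0$ gives the value $1$. As measurements in a basis are optimal, $G_\alpha\lesssim\eps^{1-\alpha}\eps^{(2-2\alpha)/(1-2\alpha)}$, which is the claim.
\end{proof}

Letting $j\to\infty$ in Proposition~\ref{prop:spin} and $\eps\to0$ in Proposition~\ref{prop:qutrit} excludes every exponent below $p(\alpha)$. This completes the proof of Theorem~\ref{th:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusion}

For every finite order $\alpha>0$ other than $\frac12$, we have replaced the strict inequalities between measured and sandwiched R\'enyi relative entropies by lower bounds on the gap $G_\alpha$. The constants depend neither on the dimension nor on the eigenvalues of the states. The bounds involve the trace-norm distance to commuting pairs, modified for $\alpha\in(\frac12,1)$, and their exponents are optimal. The exponent equals $4$ for $\frac{\sqrt{17}-3}{4}\leq\alpha\leq2$. Outside this range it is larger and is determined by three-level systems.

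Several questions remain. We have not optimized $c_\alpha$, and its best value is unknown to us even for $\alpha=1$. Our examples for the exponent $4$ have growing dimension, so a smaller exponent may hold if the constant is allowed to depend on $d$. Finally, our proof uses the trace and finite block decompositions, and we do not know which form of the result holds for normal states on general von Neumann algebras.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix

\section{Proof of Lemma~\ref{lm:lin}}\label{app:lin}

As in~\cite{glebsky10,fk10}, we pinch one matrix with spectral projectors of the other. We do this alternately for the two matrices, on a decreasing sequence of scales.

\begin{proof}[Proof of Lemma~\ref{lm:lin}]
Let $\kappa:=n^{-1/2}\|[A,B]\|_2$, which we may assume to be positive. Say that a pair of Hermitian matrices is \emph{at scale $\ell$} if the following two conditions hold. Its commutator has Hilbert--Schmidt norm at most $\sqrt n\,\kappa$. Moreover, it is block diagonal for an orthogonal decomposition such that, on every block, the spectrum of each matrix has diameter at most $\ell$. We show how to pass from scale $\ell$ to scale $\frac23\ell$, and we keep calling the current pair $(A,B)$.

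Put $\eta:=\kappa^{2/3}\ell^{-1/3}$. Consider one block, of dimension $m$, on which the commutator has Hilbert--Schmidt norm $h$. Let $I$ be an interval of length $\ell$ containing the eigenvalues $a_i$ of $A$ on this block, and choose $t$ uniformly in the middle third of $I$. Working within the block, let
\begin{align}
P:=\{A\leq t\}\,,\qquad P^\perp:=1-P\,,\qquad L:=\{t-\eta<A\leq t\}\,,
\end{align}
and choose $c\in\mathbb{R}$ with $\|B-c\|_\infty\leq\ell/2$. Then
\begin{align}
PBP^\perp=L(B-c)P^\perp+(P-L)BP^\perp\,.
\end{align}
The first term has trace norm at most $\frac\ell2\tr[L]$, with expectation at most $\frac32m\eta$. In an eigenbasis of $A$, an entry $B_{ij}$ can occur in the second term only if $a_j-a_i>\eta$. It does so with probability at most $3(a_j-a_i)/\ell\leq3(a_j-a_i)^2/(\eta\ell)$. Hence
\begin{align}
\mathbb{E}\,\big\|(P-L)BP^\perp\big\|_2^2\leq\frac{3h^2}{2\eta\ell}\,.
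\end{align}
Using $\|\cdot\|_1\leq\sqrt m\,\|\cdot\|_2$, we can therefore fix $t$ such that
\begin{align}
\big\|B-PBP-P^\perp BP^\perp\big\|_1=2\,\|PBP^\perp\|_1\leq3m\eta+\sqrt{\frac{6m}{\eta\ell}}\;h\,.
\end{align}
We replace $B$ by $PBP+P^\perp BP^\perp$ and split the block in two. Doing this on every block changes $B$ in trace norm by at most
\begin{align}
3n\eta+\sqrt{\frac{6}{\eta\ell}}\;n\kappa\leq6\,n\,\kappa^{2/3}\ell^{-1/3}\,,
\end{align}
where we summed over the blocks with the Cauchy--Schwarz inequality.

Since the projectors commute with $A$, the new commutator is a pinching of the old one, and its norm has not increased. On each new block the spectrum of $A$ has diameter at most $\frac23\ell$. The spectrum of $B$ there lies in the convex hull of its spectrum on the parent block. Repeating the step with the roles of $A$ and $B$ exchanged gives a pair at scale $\frac23\ell$.

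The original pair is at scale $\ell_k:=(\frac32)^k\sqrt\kappa$ for some large integer $k$. Descending to scale $\ell_0=\sqrt\kappa$ costs at most
\begin{align}
12\,n\sqrt\kappa\sum_{k\geq1}\big(\tfrac23\big)^{k/3}\lesssim n\sqrt\kappa
\end{align}
in trace norm. Finally, on each block we replace $A$ by one of its eigenvalues times the identity, at a total cost of at most $n\sqrt\kappa$. The resulting matrices commute, and no step has enlarged the convex hull of either spectrum. Since $n\sqrt\kappa=n^{3/4}\|[A,B]\|_2^{1/2}$ for the original pair, the lemma follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
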